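# CellINF: The Optimal Quantization Term in the Regret of Binary Models at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bound of BAMSProd pays a quantization error in every round, and later analyses of quantized training retain an error floor that does not shrink with time. This paper determines the best possible quantization term. Consider weights in $\{\pm\alpha\}^d$ and convex losses bounded by $B\ge G\alpha\sqrt d$, with gradient norm at most $G$. If the learner sees the loss and the gradient at its binary weights, the minimax regret is, up to universal constants and for all $d$ and $T$,

$$
G\alpha\sqrt{dT}+\frac{G\alpha T}{\sqrt d}\,\min\left\{d,\ \ln\left(1+\frac{B\sqrt d}{G\alpha}\sqrt{\frac{2^d}{T}}\right)\right\}.
$$

We prove the corresponding law for every $\ell_q$ gradient bound with $2\le q\le\infty$. At subexponential horizons we also obtain sharp constants: the optimal average regret is $G\alpha(\sqrt d-\sqrt{2\ln T})$, up to an explicit remainder. In contrast, an optimizer that uses gradients alone has worst-case average regret at least $G\alpha\sqrt d$ at every horizon.

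## 1. Introduction

Binary neural networks (BNNs) are usually trained with the straight-through estimator (STE) [2, 3]. The gradient is computed at the binary weights and then applied to real-valued latent weights. Liu et al. [1] combine this rule with a range-constrained version of AMSGrad [4], called BAMSProd. Their main result, Theorem 4, bounds the regret by three terms of AMSGrad type and the quantization term

$$
L_\infty D_\infty\sum_{t=1}^T\sqrt{\|w_t-\alpha^*\|_{\sqrt{\tilde V_{t-1}}}}. \tag{1}
$$

With decaying momentum, the first three terms are sublinear in $T$. Nothing forces the summands of (1) to decay, so this term decides what the theorem says about long training runs.

We ask how small the quantization term can be made by any learner whose weights are binary in every round. Our contributions are as follows.

- We show that the term cannot decay for BAMSProd or any other optimizer driven by gradients alone (Theorem 1).
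- We propose CellINF, which also uses the loss value from the forward pass. Its average quantization term decreases with the horizon and tends to zero (Theorem 4).
- We prove a matching lower bound in all parameters, with no logarithmic gap (Theorems 2 and 3, Corollary 4).
- We determine the leading constant and the second-order term at subexponential horizons (Theorem 5).

## 2. Background

For real-valued weights, Alacaoglu et al. [5] improved the AMSGrad terms and allowed constant momentum. For quantized weights, Li et al. [6] and Hou et al. [7] proved convergence to an error governed by the resolution and the dimension. More recently, Eamaz [8] bounded the excess loss of a quantized last layer by a multiple of the squared grid spacing, with a sharp constant. Xu et al. [9] gave tight finite-grid floors for a stationarity measure. These floors do not decrease with the horizon.

Two other lines of work are close to our question. Convex optimization with $d$ integer variables needs on the order of $2^d$ first-order queries or more; see Basu et al. [10]. Their model has no Lipschitz condition across the integer variables, so it does not give the trade-off between error and horizon studied here. Lipschitz bandit methods [11] give such a trade-off by playing on a net. Section 5 shows that nets can lose a polynomial factor in $d$.

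Several of our tools come from earlier work. CellINF uses the square-root regularizer of INF [12], and it spreads one observation over many actions as kernel-based bandit methods do [13]. Grouping binary vectors that agree outside a block is the pigeonhole step of Alon and Holzman [14]. The testing step in our lower bound follows Auer et al. [15], and treating each vertex separately in a convex hard instance is standard in integer optimization [10].

## 3. The Convergence Analysis

**Notation.** Fix a scale $\alpha>0$, and let $\mathcal B=\{-\alpha,\alpha\}^d$ and $\mathcal F=[-\alpha,\alpha]^d$. For $x,y\in\mathcal B$, the set of coordinates where they differ is $x\triangle y$, and their distance is $|x\triangle y|$. We fix $q\in[2,\infty]$ with conjugate exponent $q'$, and write $\binom n{\le k}=\sum_{j\le k}\binom nj$. The symbol $\asymp$ hides only universal constants, which do not depend on $q$.

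**Preliminaries.** Convex losses $f_1,\dots,f_T:\mathcal F\to\mathbb R$ and subgradients $g_t(x)\in\partial f_t(x)$ are fixed in advance. In round $t$ the learner chooses $x_t\in\mathcal B$, possibly at random, and observes $f_t(x_t)$ and $g_t(x_t)$. This is how we read the model of [1], whose scaled weights are $\tilde w=\alpha\odot w_b$. The regret is

$$
R_T=\mathbb E\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal B}\sum_{t=1}^T f_t(u).
$$

Regret against $\mathcal F$ differs from $R_T$ by the gap between the two minima, which does not depend on the learner.

**Problem Setup.** For all $t$ and all $x\in\mathcal B$ we assume:

- **(A1)** $\|g_t(x)\|_q\le G$.
- **(A2)** $\|g_t(x)-c_t\|_q\le V$ for some vector $c_t$ unknown to the learner, where $0<V\le G$.
- **(A3)** $|f_t|\le B$ on $\mathcal F$, where $B\ge B_0:=G\alpha d^{1-1/q}$.

The gradient bound of [1] is the case $q=2$, and that of [4, 5] is $q=\infty$. The parameter $V$ measures the gradient mismatch between different binary weights. When $V=G$, (A2) follows from (A1). A $G$-Lipschitz loss that vanishes at the origin satisfies (A3) with $B=B_0$.

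Let $R_T^*$ be the infimum over learners of the worst-case regret under (A1)–(A3), with all parameters known. The unit of quantization error is

$$
\gamma=V\alpha d^{-1/q},\qquad\text{so that}\quad \gamma d\le B_0\le B.
$$

**Main Problem.** Call a learner *gradient-only* if it ignores the values $f_t(x_t)$. BAMSProd is gradient-only, as are Adam, AMSGrad and SGD with the STE. All proofs are in the appendix.

**Theorem 1.** *Every gradient-only learner has worst-case regret at least $\gamma dT$. Conversely, AdaGrad with stochastic binarization satisfies, even against comparators in $\mathcal F$,*

$$
R_T\le \gamma dT+2\sqrt2\,\alpha\,\mathbb E\sum_{i=1}^d\|g_{1:T,i}\|_2\le\gamma dT+3B_0\sqrt T .
$$

Here $g_{1:T,i}$ lists the $i$-th coordinates of the observed gradients. The theorem shows that no momentum schedule or range constraint can make (1) sublinear. In particular, the last term of Corollary 4 in [1], printed without a factor $T$, must be read as a cost per round in this model.

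Next we consider learners that also use loss values. Put $\Lambda(0)=0$ and

$$
\Lambda(k)=k\min\{q,\ln(ed/k)\},\qquad W=B\sqrt{2^dT},
$$

$$
Q_T=\min\Big\{\gamma dT,\ \min_{k\in\{0,\dots,d\}}\big[\gamma kT+We^{-\Lambda(k)}\big]\Big\}. \tag{2}
$$

We will show that $Q_T$ is the optimal replacement for (1).

A lower bound needs many possible minimizers whose low-loss regions are disjoint. Disjoint Hamming balls lose a logarithm when $q$ is small. We therefore let the cost of flipping a coordinate depend on the current vertex.

Given weights $\lambda(y)\in\mathbb R_+^d$ for $y\in\mathcal B$, a step from $y$ to $x$ costs

$$
\ell(y,x)=\sum_{i\in y\triangle x}\lambda_i(y).
$$

Let $D(y,u)$ be the least total cost of a sequence of steps from $y$ to $u$.

**Theorem 2.** *Let $k\le d$ be a power of two. There are weights with $\lambda_i(y)\ge2$ and $\|\lambda(y)\|_q\le10d^{1/q}$, and a set $S\subseteq\mathcal B$ with*

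$$
|S|\ge\max\{2,\ 2^de^{-25\Lambda(k)}\},
$$

*such that the regions $H_u=\{y:D(y,u)<k\}$, $u\in S$, are pairwise disjoint. For $k=1$ one can take $S=\mathcal B$.*

We turn each $u\in S$ into a convex loss that is lower on $H_u$ than at the other vertices. All these losses have the same gradient at each vertex, so the learner must locate $H_u$ from loss values.

**Theorem 3.** *There is a universal $c>0$ such that, for all admissible parameters,*

$$
R_T^*\ge c\,\big(B_0\sqrt T+Q_T\big).
$$

Thus a decaying quantization term requires loss values, and even with them it cannot be of smaller order than $Q_T$.

## 4. A New Strategy for Optimizing the BNNs

CellINF maintains a distribution over binary weights. By convexity, one forward and backward pass gives a lower bound on the loss of every other vertex. The algorithm shares this bound within a cell that contains the sampled weights.

Large cells reduce the variance but introduce bias. We control the bias by drawing the coordinates that may vary within a cell at random. The bias is then spread over all coordinates, so a gradient concentrated on a few of them cannot exploit it.

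Fix $k\in\{1,\dots,d\}$ and let $n=\min\{d,\lfloor2^qk\rfloor\}$, with $n=d$ if $q=\infty$. Choose a maximal subset of $\{\pm\alpha\}^n$ with pairwise distances greater than $2k$. Assign every point of $\{\pm\alpha\}^n$ to a nearest member of this subset, called its center.

For $J\subseteq[d]$ of size $n$, two vertices lie in the same *$J$-cell* if they agree outside $J$ and their restrictions to $J$ have the same center. For $k=0$ we take $n=0$, so the cells are single vertices. The number $N$ of $J$-cells does not depend on $J$.

> **Algorithm 1: Training a binary model with CellINF**
>
> **Input:** radius $k$ and step size $\eta=(2^d/N)^{1/4}/(B\sqrt{8T})$.
>
> **For** $t=1$ **to** $T$:
>
> 1. Let $\mu_t$ minimize $\eta\sum_{s<t}\langle\mu,\hat\ell_s\rangle-2\sum_{u\in\mathcal B}\sqrt{\mu(u)}$ over distributions $\mu$ on $\mathcal B$.
> 2. Draw $x_t\sim\mu_t$ and observe $f_t(x_t)$ and $g_t(x_t)$.
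> 3. Independently draw a uniform set $J_t\subseteq[d]$ of size $n$. Let $C_t$ be the $J_t$-cell of $x_t$.
> 4. Set $\displaystyle \hat\ell_t(u)=\frac{\mathbf 1[u\in C_t]}{\mu_t(C_t)}\Big(3B+f_t(x_t)+\langle g_t(x_t),u-x_t\rangle\Big)$.

Our main result is the following.

**Theorem 4.** *Under (A1)–(A3), for every $k\in\{0,\dots,d\}$, CellINF satisfies*

$$
R_T\le16\gamma kT+12We^{-\Lambda(k)/12}. \tag{3}
$$

*Choosing in advance between CellINF with the best $k$ and the method of Theorem 1 is minimax optimal up to a universal constant:*

$$
R_T^*\asymp B_0\sqrt T+Q_T .
$$

Evaluating the minimum in (2) gives explicit rates.

**Corollary 4.** *Let $Z=(B/\gamma)\sqrt{2^d/T}$ and $z=\ln Z$. Then*

$$
Q_T\asymp\begin{cases}
\gamma dT,& z\ge d,\\[2pt]
\gamma T\left(1+\dfrac{z}{\min\{q,\ln(ed/z)\}}\right),&1\le z\le d,\\[8pt]
B\sqrt{2^dT},& z\le1.
\end{cases}
$$

*In particular, for the Euclidean norm,*

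$$
R_T^*\asymp G\alpha\sqrt{dT}+\frac{V\alpha T}{\sqrt d}\min\{d,\ln(1+Z)\}.
$$

At subexponential horizons $Q_T\asymp\gamma dT$, so any gain over gradient-only learners is hidden by the constants. A variant of the algorithm, with the cell replaced by a noisy copy of the sampled weights, identifies this gain.

**Theorem 5.** *Let $V=G$ and $T\ge(B/\gamma)^3$. For every $q\in[2,\infty]$,*

$$
\left|\frac{R_T^*}{\gamma T}-\Big(d-\sqrt{2d\ln T}\Big)\right|\le\sqrt{6d\ln(B/\gamma)}+13\sqrt d+4\ln T .
$$

For $q=2$ and $B=B_0$, the theorem applies from $T=d^3$ onward. If $\ln d\ll\ln T\ll d$, it gives

$$
R_T^*/T=G\alpha\Big(\sqrt d-(1+o(1))\sqrt{2\ln T}\Big).
$$

## 5. Qualitative Analysis

Take the Euclidean setting of [1], with $V=G$ and $B=B_0$. Let $T=2^{d-b}$ with $\ln(d+1)\le b\le d$.

A net of Hamming radius $k$ has discretization error $2G\alpha\sqrt k$. It can have at most $T$ points only if $\binom d{\le k}\ge2^b$. This gives the following comparison, up to constants.

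| Method | Average regret guarantee | At $b=\sqrt d$ |
|---|---|---|
| Any gradient-only optimizer, including BAMSProd | no better than $G\alpha\sqrt d$ | $G\alpha\, d^{1/2}$ |
| Standard bound for a bandit algorithm on a net | no better than $G\alpha\sqrt{b/\ln(ed/b)}$ | $G\alpha\, d^{1/4}/\sqrt{\ln d}$ |
| CellINF, which is optimal | $G\alpha\, b/\sqrt d$ | $G\alpha$ |

The improvement uses two things that [1] does not: loss values and the bound (A3). Both are necessary. Theorem 1 shows this for the first, and letting $B\to\infty$ in Corollary 4 shows it for the second.

The results concern convex losses with a fixed scale, and they measure rounds rather than computation. Our algorithms store $2^d$ numbers, and we report no experiments. By Theorem 5, no learner in the setting of the table can reduce the floor by a constant factor without exponentially many rounds. A practical gain of that size must therefore use more structure than convexity and bounded gradients.

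## 6. Conclusion

We replaced the quantization term in the BAMSProd regret bound by one that is optimal up to universal constants, for every dimension, horizon and gradient norm between $\ell_2$ and $\ell_\infty$. Gradient-only optimizers keep a permanent floor. With loss values, the Euclidean floor first falls by about $G\alpha\sqrt{2\ln T}$, is then proportional to $d-\log_2T$, and finally vanishes at rate $T^{-1/2}$. The exact constant at exponential horizons remains open.

## Appendix

### A. Proof of Theorem 1

Fix $\varepsilon\in(0,1)$. For $u\in\mathcal B$, use in every round the loss

$$
f_u(w)=\frac\gamma\alpha\|w-(1-\varepsilon)u\|_1-\gamma d .
$$

Its gradient at $x\in\mathcal B$ is $\gamma x/\alpha^2$, which has $\ell_q$ norm $V$ and does not depend on $u$. Also $|f_u|\le\gamma d\le B$ on $\mathcal F$, and $f_u(x)=-(1-\varepsilon)\gamma\langle x,u\rangle/\alpha^2$ on $\mathcal B$.

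If $u$ is uniform, the choices of a gradient-only learner are independent of $u$. Its expected regret is therefore $(1-\varepsilon)\gamma dT$. Let $\varepsilon\to0$.

For the upper bound, run diagonal AdaGrad [16] on $w_t\in\mathcal F$, with step $\sqrt2\alpha/\|g_{1:t,i}\|_2$ in coordinate $i$. For every gradient sequence and every $u\in\mathcal F$, it guarantees

$$
\sum_t\langle g_t,w_t-u\rangle\le2\sqrt2\,\alpha\sum_i\|g_{1:T,i}\|_2 .
$$

Since $\|g_t\|_2\le Gd^{1/2-1/q}$, Cauchy–Schwarz bounds the right side by $3B_0\sqrt T$.

Draw $x_t\in\mathcal B$ with conditional mean $w_t$, as in [3]. Then $\mathbb E\|x_t-w_t\|_2^2\le\alpha^2d$, so

$$
\mathbb E\langle g_t(x_t),x_t-w_t\rangle=\mathbb E\langle g_t(x_t)-c_t,x_t-w_t\rangle\le Vd^{1/2-1/q}\alpha\sqrt d=\gamma d .
$$

Add the two estimates and use convexity. ∎

### B. Proof of Theorem 2

Identify vertices with subsets of $[d]$. The density of a family is its size divided by $2^d$, and a translation is a map $y\mapsto y\triangle v$. We first treat a single distance scale.

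**Lemma 1.** *Let $r\ge1$ and $A\ge16$ be integers with $Ar\le d$. There are a family $S$ of density at least $A^{-6r}$ and sets $K(y)\subseteq[d]$ of size at most $4d/A$ with the following property. If $u\in S$ and a path $y_0,\dots,y_s=u$ stays within distance $r$ of $u$, then*

$$
\sum_{j<s}\big|K(y_j)\cap(y_j\triangle y_{j+1})\big|\ge\tfrac12|y_0\triangle u| . \tag{4}
$$

*Proof.* **A family with a small neighborhood.** Split $[d]$ into $Ar$ blocks of sizes $1\le m_a\le2d/(Ar)$, and put $p_a=\lfloor m_a/A\rfloor$. Let $C$ consist of the sets with exactly $p_a$ elements in each block $a$. Let $C^+$ consist of the sets within distance $2r$ of $C$.

The block counts of a member of $C^+$ differ from $(p_a)$ by an integer vector of $\ell_1$ norm at most $2r$. Splitting such a vector into positive and negative parts shows that there are at most

$$
\binom{2Ar+2r}{2r}\le(e(A+1))^{2r}
$$

of them. For $j\ge p_a$ we have $\binom{m_a}{j+1}\le A\binom{m_a}{j}$. For $j\le p_a$ we have $\binom{m_a}j\le\binom{m_a}{p_a}$. Each vector therefore accounts for at most $A^{2r}|C|$ sets, and

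$$
4|C^+|/|C|\le(2eA(A+1))^{2r}\le A^{6r}.
$$

**Separated translates.** Select each vertex $z$ independently with probability $1/(2|C^+|)$. Put $u$ in $S$ if exactly one selected $z$ has $u\triangle z\in C^+$, and that $z$ has $u\triangle z\in C$. Call $z$ the owner of $u$.

Each $u$ lies in $S$ with probability at least $|C|/(4|C^+|)$. Fix an outcome with density at least $A^{-6r}$. By construction, two members of $S$ within distance $2r$ have the same owner.

**The sets $K(y)$.** If no member of $S$ is within distance $r$ of $y$, let $K(y)=\emptyset$. Otherwise all such members share an owner $z$, and we write $\bar y=y\triangle z$. Call block $a$ *deficient* if $\bar y$ has fewer than $p_a$ elements in it. Let $K(y)$ be the union of $\bar y$ and the deficient blocks.

We have $|\bar y|\le d/A+r\le2d/A$. At most $r$ blocks are deficient, and together they contain at most $2d/A$ coordinates. Hence $|K(y)|\le4d/A$.

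**Proof of (4).** The owner $z$ is the same along the whole path. Write $\bar u=u\triangle z$. Let $P_a(y)$ and $M_a(y)$ count the elements of $\bar y\setminus\bar u$ and $\bar u\setminus\bar y$ in block $a$. The block is deficient exactly when $M_a>P_a$. Define

$$
\phi(y)=\sum_a\max\{P_a(y),M_a(y)\}.
$$

Then $\phi(u)=0$ and $\phi(y_0)\ge|y_0\triangle u|/2$.

Consider a step from $y$ to $y'$. In a deficient block, the summand falls by at most the number of changed coordinates, all of which lie in $K(y)$. In any other block the summand equals $P_a(y)$, and its new value is at least $P_a(y')$. It therefore falls by at most the number of elements removed from $\bar y$, which also lie in $K(y)$.

Thus $\phi(y)-\phi(y')\le|K(y)\cap(y\triangle y')|$. Summing along the path gives (4). ∎

We now give two constructions and take the one with the larger family.

**First construction.** Let $\lambda\equiv2$. Then $H_u$ consists of the vertices at distance less than $k/2$ from $u$. Take a maximal family with pairwise distances at least $k$ that contains two antipodal vertices. Its regions are disjoint. By maximality (the Gilbert–Varshamov argument),

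$$
|S|\ge\max\{2,\ 2^d(ed/k)^{-k}\}.
$$

For $k=1$ this family is $\mathcal B$. The construction also settles $q=\infty$.

**Second construction.** Let $q<\infty$. For $1\le j\le\log_2k$, put $r_j=k2^{-j}$ and $A_j=4^{j\lceil q\rceil}$. There are two kinds of level.

- If $A_jr_j\le d$, take $S_j$ and $K_j$ from Lemma 1.
- Otherwise call $j$ a *code level*. Let $S_j$ be a maximal family with pairwise distances greater than $2r_j$, and let $K_j\equiv\emptyset$. Its density is at least $(ed/(2r_j))^{-2r_j}\ge A_j^{-6r_j}$.

These properties survive translating $S_j$ together with the argument of $K_j$. By averaging over independent uniform translations, we may assume that $S=\bigcap_jS_j$ has density at least

$$
\prod_jA_j^{-6r_j}\ge2^{-12\lceil q\rceil k\sum_{j\ge1}j2^{-j}}\ge2^{-36qk}\ge e^{-25qk}.
$$

Define

$$
\lambda_i(y)=2+\sum_j2^{j+2}\,\mathbf 1[i\in K_j(y)].
$$

Since $(4/A_j)^{1/q}\le2\cdot4^{-j}$, the triangle inequality gives

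$$
d^{-1/q}\|\lambda(y)\|_q\le2+8\sum_{j\ge1}2^{-j}=10.
$$

Let $u\in S$ and $y\in H_u\setminus\{u\}$. Take a path from $y$ to $u$ of cost below $k$, and let $\varrho\ge1$ be its greatest distance from $u$. Because $\lambda_i\ge2$, we have $\varrho<k/2$. Hence $r_j/2<\varrho\le r_j$ for some level $j$.

Suppose $j$ is not a code level. Applying (4) to the part of the path after its farthest point gives cost at least $2^{j+2}\varrho/2>k$, a contradiction. So $|y\triangle u|\le r_j$ for a code level $j$.

Finally, suppose $y\in H_u\cap H_{u'}$ with $u\ne u'$ in $S$. Each of $u,u'$ either equals $y$ or lies within the radius of some code level from $y$, and they cannot both equal $y$. Taking the larger radius, we get $|u\triangle u'|\le2r_j$ for a code level $j$. This contradicts $u,u'\in S_j$. ∎

### C. Proof of Theorem 3

**The optimization term.** Let $f_t(w)=Gd^{-1/q}\langle\sigma_t,w\rangle$ with independent uniform signs $\sigma_{t,i}$. These losses satisfy (A1)–(A3), with $c_t=\nabla f_t$. Every learner has expected loss zero.

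The sum $X=\sum_t\sigma_{t,i}$ has $\mathbb EX^2=T$ and $\mathbb EX^4\le3T^2$, so Hölder's inequality gives $\mathbb E|X|\ge\sqrt{T/3}$. Hence $R_T^*\ge B_0\sqrt{T/3}$.

**Losses with identical gradients.** Take $k,S,\lambda$ from Theorem 2. Put

$$
\kappa=\frac\gamma{42},\qquad \Delta=\min\Big\{\kappa k,\ \frac B{24}\sqrt{|S|/T}\Big\},\qquad\theta=\frac\Delta k\le\kappa .
$$

For $y\in\mathcal B$ and $u\in S$ define

$$
a_y(w)=\kappa\sum_i\lambda_i(y)\Big(\frac{y_iw_i}{\alpha^2}-1\Big),\qquad \delta_u(y)=(k-D(y,u))_+,
$$

$$
f_u(w)=\max_{y\in\mathcal B}\{a_y(w)-\theta\delta_u(y)\}. \tag{5}
$$

Let $f_\emptyset$ be the same function with $\delta\equiv0$. These functions are convex. Their affine pieces have gradients of $\ell_q$ norm at most $10\kappa d^{1/q}/\alpha\le V$. Their absolute values on $\mathcal F$ are at most $21\kappa d\le B/2$.

For a vertex $x$ we have $a_y(x)=-2\kappa\,\ell(y,x)$. The inequality $D(y,u)\le\ell(y,x)+D(x,u)$ gives $\delta_u(x)-\delta_u(y)\le\ell(y,x)$. Since $\theta<2\kappa$, the maximum in (5) at $w=x$ is attained only by $y=x$. Therefore

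$$
f_u(x)=-\theta\delta_u(x),\qquad\nabla f_u(x)=\nabla a_x .
$$

The gradient does not depend on $u$. The vertex $u$ minimizes $f_u$ on $\mathcal B$, and each play outside $H_u$ has regret $\Delta$.

**Testing.** In round $t$, add to the loss an independent constant $\xi_t$ with density

$$
p(\xi)=\frac2B\cos^2(\pi\xi/B),\qquad|\xi|\le B/2 .
$$

The resulting losses satisfy (A1)–(A3). The function $\sqrt p$ is absolutely continuous on $\mathbb R$, with $\|(\sqrt p)'\|_2=\pi/B$. So for $|h|\le\Delta$, the Hellinger affinity satisfies

$$
\int\sqrt{p(\xi)p(\xi+h)}\,d\xi\ge\rho:=1-\frac{\pi^2\Delta^2}{2B^2}>0 .
$$

Fix a learner. Let $P_u$ and $P_\emptyset$ be the laws of its transcript under the noisy versions of $f_u$ and $f_\emptyset$. Let $M_u$ count its plays in $H_u$. The regions are disjoint, so some $u$ has $\mathbb E_\emptyset M_u\le T/|S|$.

Put $m=\lfloor3T/(2|S|)\rfloor\le3T/4$. Markov's inequality gives $P_\emptyset(M_u\le m)\ge1/3$.

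Let $P'$ be the law of the transcript when the first $m$ visits to $H_u$ are answered with $f_u$ and all other plays with $f_\emptyset$. The laws $P'$ and $P_u$ give the same probability to $\{M_u\le m\}$.

Along any history, the conditional observation laws under $P'$ and $P_\emptyset$ differ in at most $m$ rounds, each time with affinity at least $\rho$. Backward induction over the rounds shows that $P'$ and $P_\emptyset$ have affinity at least $\rho^m$. Consequently

$$
\mathrm{TV}(P',P_\emptyset)\le\sqrt{1-\rho^{2m}}\le\frac{\pi\Delta\sqrt m}{B}<\frac16 .
$$

Thus $P_u(M_u\le m)\ge1/6$, and the expected regret is at least $\Delta T/24$. Some fixed noise sequence gives at least this regret. Hence, for a universal $c_1>0$,

$$
R_T^*\ge c_1\min\{\gamma kT,\ We^{-13\Lambda(k)}\},\qquad R_T^*\ge c_1\min\{\gamma T,W\}. \tag{6}
$$

The second bound uses $k=1$ and $S=\mathcal B$.

**Choice of $k$.** If $k\ge1$ and $128k\le d$, then $\ln(ed/k)\le(1+\ln128)\ln(ed/(128k))$. Therefore

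$$
\Lambda(128k)\ge13\Lambda(k), \tag{7}
$$

which also holds for $k=0$.

Let $s=Q_T/(\gamma T)\le d$. If $s<256$, then $Q_T\le256\min\{\gamma T,W\}$, and the second bound in (6) applies.

Otherwise choose a power of two $k$ with $s/512<k\le s/256$. Using $128k$ in (2) and applying (7) gives

$$
Q_T\le Q_T/2+We^{-13\Lambda(k)}.
$$

Both entries of the first minimum in (6) are then at least $Q_T/512$. Averaging this lower bound with $B_0\sqrt{T/3}$ completes the proof. ∎

### D. Proof of Theorem 4

**Number and diameter of the cells.** Let $k\ge1$. By maximality, every point is within distance $2k$ of its center, so cells have diameter at most $4k$. Balls of radius $k$ around distinct centers are disjoint, so

$$
\frac{2^d}N\ge\binom n{\le k}\ge\max\{2^k,(n/k)^k\}.
$$

If $n=d$, the logarithm of the right side is at least $\frac k3\ln(ed/k)$. Otherwise $n\ge2^{q/2}k$, and it is at least $qk/3$. In all cases, including $k=0$,

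$$
N\le2^de^{-\Lambda(k)/3}. \tag{8}
$$

**Regret for the estimated losses.** Write

$$
b_t(x,u)=3B+f_t(x)+\langle g_t(x),u-x\rangle .
$$

Since $|\langle g_t(x),u-x\rangle|\le2B_0$, convexity gives

$$
0\le b_t(x,u)\le3B+f_t(u)\le4B. \tag{9}
$$

We recall the standard analysis of the regularizer [12]. Let

$$
\Phi_t=\min_\mu\Big\{\sum_{s\le t}\langle\mu,\hat\ell_s\rangle-\frac2\eta\sum_v\sqrt{\mu(v)}\Big\}.
$$

The minimizers have full support. With $h_v=\sqrt{\mu_t(v)}-\sqrt{\mu_{t+1}(v)}$, first-order optimality gives

$$
\Phi_t-\Phi_{t-1}=\langle\mu_{t+1},\hat\ell_t\rangle+\frac1\eta\sum_v\frac{h_v^2}{\sqrt{\mu_t(v)}} .
$$

Because $\hat\ell_t\ge0$,

$$
(\mu_t(v)-\mu_{t+1}(v))\hat\ell_t(v)\le2\sqrt{\mu_t(v)}\,h_v\hat\ell_t(v)\le\frac{h_v^2}{\eta\sqrt{\mu_t(v)}}+\eta\,\mu_t(v)^{3/2}\hat\ell_t(v)^2 .
$$

Also $\Phi_0=-2^{d/2+1}/\eta$, and $\Phi_T\le\sum_t\hat\ell_t(u)$ for every $u$. Summing over $t$,

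$$
\sum_t\big(\langle\mu_t,\hat\ell_t\rangle-\hat\ell_t(u)\big)\le\frac{2^{d/2+1}}\eta+\eta\sum_t\sum_v\mu_t(v)^{3/2}\hat\ell_t(v)^2 . \tag{10}
$$

Below, $\mathbb E_t$ denotes expectation conditional on the past.

**Variance.** Given $J_t$, a cell $C$ is selected with probability $\mu_t(C)$. By (9), the conditional expectation of the inner sum in (10) is at most

$$
16B^2\sum_C\frac{\sum_{v\in C}\mu_t(v)^{3/2}}{\mu_t(C)}\le16B^2\sum_C\sqrt{\mu_t(C)}\le16B^2\sqrt N . \tag{11}
$$

**The comparator.** Given $J_t$, the expectation of $\hat\ell_t(u)$ is a weighted average of $b_t(x,u)$ over $x$ in the cell of $u$. By (9),

$$
\mathbb E_t\hat\ell_t(u)\le3B+f_t(u). \tag{12}
$$

**The learner.** Let $m_J(x)$ be the mean of $\mu_t$ conditioned on the $J$-cell of $x$. Put $\zeta(x)=x-\mathbb E_Jm_J(x)$. For each $J$, the averages of $m_J(x)$ and $x$ under $\mu_t$ coincide, so $\mathbb E_t\zeta(x_t)=0$. It follows that

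$$
\mathbb E_t\langle\mu_t,\hat\ell_t\rangle=3B+\mathbb E_tf_t(x_t)-\mathbb E_t\langle g_t(x_t)-c_t,\zeta(x_t)\rangle .
$$

If $k=0$, then $\zeta=0$. Otherwise the diameter bound gives $\|\zeta(x)\|_1\le8\alpha k$. A coordinate varies within a cell only if it lies in $J$, so $\|\zeta(x)\|_\infty\le2\alpha n/d$. By interpolation and the choice of $n$,

$$
\|\zeta(x)\|_{q'}\le(8\alpha k)^{1-1/q}\Big(\frac{2\alpha n}d\Big)^{1/q}=8\alpha k\Big(\frac n{4kd}\Big)^{1/q}\le16\alpha kd^{-1/q}.
$$

Assumption (A2) now gives

$$
\mathbb E_t\langle\mu_t,\hat\ell_t\rangle\ge3B+\mathbb E_tf_t(x_t)-16\gamma k . \tag{13}
$$

Combining (10)–(13),

$$
R_T\le16\gamma kT+\frac{2^{d/2+1}}\eta+16\eta B^2T\sqrt N=16\gamma kT+8\sqrt2\,W\,(N/2^d)^{1/4}.
$$

Together with (8), this proves (3).

**Optimality.** If $Q_T=\gamma dT$, use Theorem 1. Otherwise let $k$ attain the inner minimum in (2).

If $128k>d$, then $\gamma dT\le128Q_T$, and we use Theorem 1 again. If $128k\le d$, run CellINF with radius $128k$ and apply (7). In every case

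$$
R_T^*\le3B_0\sqrt T+2048\,Q_T.
$$

Theorem 3 gives the reverse inequality up to a constant. ∎

### E. Proof of Corollary 4

We have

$$
\frac{Q_T}{\gamma T}=\min\Big\{d,\ \min_k\big[k+Ze^{-\Lambda(k)}\big]\Big\}.
$$

This quantity lies between $\min\{1,Z\}$ and $Z$, which settles $z\le1$.

Let $1\le z\le d$ and $L=\min\{q,\ln(ed/z)\}\ge1$. The function $\Lambda$ is nondecreasing on $[0,d]$, and $\Lambda(z/L)\ge z$. So $k=\lceil z/L\rceil$ gives the upper bound $2+z/L$.

For $k\le z/(8L)$,

$$
\Lambda(k)\le\frac z{8L}\big(L+\ln(8L)\big)\le\frac z2,
$$

and hence $Ze^{-\Lambda(k)}\ge e^{z/2}\ge z$. Every entry of the minimum is therefore at least $\max\{1,z/(8L)\}$.

The case $z\ge d$ follows by monotonicity in $Z$. For $q=2$ we have $1\le L\le2$, which gives the Euclidean formula. ∎

### F. Proof of Theorem 5

Write $L=\ln(B/\gamma)\ge\ln d$.

**Lower bound.** Let $k=d/2-\sqrt{d\ln(dT)/2}$. We may assume $k>0$, since otherwise the claimed lower bound is negative.

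Use (5) with $\lambda\equiv1$, $\kappa=\gamma$ and any $0<\theta<2\gamma$. Add the constant $\gamma d$ and use no noise. The gradients have $\ell_q$ norm $V$. Taking $y=\alpha\,\mathrm{sign}(w)$ in (5) shows that the values lie in $[-\gamma d,\gamma d]$. As in Appendix C, the feedback at $x$ agrees with that of $f_\emptyset+\gamma d$ unless $|x\triangle u|<k$.

Let $u$ be uniform on $\mathcal B$. By Hoeffding's inequality and a union bound, the $T$ plays made against $f_\emptyset+\gamma d$ all avoid this ball with probability at least $1-1/d$. On that event the learner makes the same plays against $f_u+\gamma d$ and has regret $\theta kT$. Letting $\theta\uparrow2\gamma$,

$$
\frac{R_T^*}{\gamma T}\ge d-\sqrt{2d\ln(dT)}-1\ge d-\sqrt{2d\ln T}-\sqrt{2dL}-1 .
$$

**Algorithm.** Put

$$
\sigma=\sqrt{2\ln T}-\sqrt{6L}\ge0,\quad\tau=\frac\sigma{\sqrt d},\quad\epsilon=\tanh\tau,\quad\delta=\frac\gamma B,\quad M=T\delta^2 .
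$$

Let $\mu_t(u)\propto\exp(-\eta\sum_{s<t}\hat\ell_s(u))$. Draw $U\sim\mu_t$, and obtain $Y\in\{\pm1\}^d$ by flipping each coordinate of $U/\alpha$ independently with probability $(1-\epsilon)/2$.

Let $m=\mathbb E_t[U/\alpha\mid Y]$ and play $x_t=\alpha\,\mathrm{sign}(m)$, breaking ties arbitrarily. With $\omega(u,y)=P(y\mid u)/P(y)$, set

$$
\hat\ell_t(u)=\min\{\omega(u,Y),M\}\,b_t(x_t,u).
$$

By (9), the bound (12) still holds. Since $\sum_u\mu_t(u)\omega(u,Y)=1$, we also have $\langle\mu_t,\hat\ell_t^2\rangle\le16B^2M$.

For nonnegative losses, exponential weights satisfies

$$
\sum_t\big(\langle\mu_t,\hat\ell_t\rangle-\hat\ell_t(u)\big)\le\frac{d\ln2}\eta+\frac\eta2\sum_t\langle\mu_t,\hat\ell_t^2\rangle .
$$

With the best $\eta$, the right side is at most $5B\sqrt{MdT}=5\gamma T\sqrt d$.

Because $\mu_t(u)\omega(u,Y)$ is the posterior law of $U$,

$$
\mathbb E_t\langle\mu_t,\hat\ell_t\rangle\ge3B+\mathbb E_tf_t(x_t)-\mathbb E_t\langle g_t(x_t),x_t-\alpha m\rangle-4B\,P(\omega(U,Y)>M). \tag{14}
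$$

**Truncation error.** The variable $\ln(2^dP(Y\mid U))$ is a sum of $d$ independent terms. Each has range $2\tau$ and mean $\tau\tanh\tau-\ln\cosh\tau\le\tau^2/2$.

Since $\ln(M\delta)=\sigma^2/2+\sigma\sqrt{6L}$, Hoeffding's inequality shows that $2^dP(Y\mid U)>M\delta$ with probability at most $\delta$. The event $2^dP(Y)<\delta$ also has probability at most $\delta$. So the last term of (14) costs at most $8B\delta=8\gamma$.

**Rounding error.** Condition on all coordinates of $Y$ except the $i$-th, and let $a$ be the conditional mean of $U_i/\alpha$. Then $Y_i=\pm1$ with probability $(1\pm a\epsilon)/2$, and

$$
m_i=\frac{a+\epsilon Y_i}{1+a\epsilon Y_i}.
$$

Under this conditioning,

$$
\mathbb E|m_i|=\max\{|a|,\epsilon\},\qquad\mathbb Em_i^2=a^2+\frac{\epsilon^2(1-a^2)^2}{1-a^2\epsilon^2}\le a^2+\epsilon^2 .
$$

Therefore

$$
\mathbb E(1-|m_i|)^2\le(1-\epsilon)^2+\epsilon^2\le(1-\epsilon+\epsilon^2)^2.
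$$

By Cauchy–Schwarz and $\tau-\tau^2\le\epsilon\le\tau$,

$$
\mathbb E_t\langle g_t(x_t),x_t-\alpha m\rangle\le\gamma d(1-\epsilon+\epsilon^2)\le\gamma\big(d-\sigma\sqrt d+2\sigma^2\big).
$$

Adding the three contributions,

$$
\frac{R_T}{\gamma T}\le d-\sqrt{2d\ln T}+\sqrt{6dL}+4\ln T+8+5\sqrt d .
$$

Together with the lower bound, this proves the theorem. ∎
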